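# Error bounds for linear complementarity problems of sparse matrices: approximability on pattern classes closed under topological minors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $M=B+C$ be a rational matrix, where the sparsity graph of $B$ lies in a class $\mathcal G$ closed under topological minors and $C$ has rank at most a fixed number $k$. We study the problem of certifying that $M$ is a $P$-matrix and computing the Chen–Xiang error constant of its linear complementarity problem to any fixed relative accuracy. Assuming $\mathrm P\ne\mathrm{NP}$, we determine all pairs $(\mathcal G,k)$ for which this can be done in polynomial time whenever the condition number is bounded. For $k\ge1$, the class $\mathcal G$ must omit some subcubic graph. For $k=0$, it must omit some graph with at most one vertex of degree greater than three. Both conditions are also sufficient. The time can be made polynomial in the condition number and the inverse accuracy exactly when $\mathcal G$ omits some planar subcubic graph. No sign or dominance condition is imposed on $M$. We also show that a published error bound for $S$-$SDDS$-$B$ matrices fails as stated.

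**Keywords:** error bound; linear complementarity problem; $P$-matrix; sparsity pattern; approximation scheme

**Mathematics Subject Classification:** 90C33, 65G50, 65F50, 05C83, 68Q17

## 1. Introduction

Obstacle problems, contact problems and many equilibrium models lead to linear complementarity problems with large sparse matrices, see [1]. Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem LCP$(M,q)$ asks for a vector $x$ with
$$x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0 .$$
It has exactly one solution $x^*$ for every $q$ precisely when $M$ is a $P$-matrix, that is, when all principal minors of $M$ are positive. For such matrices, Chen and Xiang [2] proved that the residual $r(x)=\min\{x,Mx+q\}$ satisfies
$$\frac{\|r(x)\|_\infty}{\max\{1,\|M\|_\infty\}}\le\|x-x^*\|_\infty\le\beta(M)\|r(x)\|_\infty,\qquad \beta(M)=\max_{d\in[0,1]^n}\|(I-D+DM)^{-1}\|_\infty, \tag{1.1}$$
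where $D=\operatorname{diag}(d_i)$. To use (1.1), one has to verify the $P$-property and estimate $\beta(M)$.

This has mostly been done one subclass at a time, for example for $H$-matrices [2], $B$-matrices [3, 4] and $MB$-matrices [5]. Outside the $H$-matrices, the usual method splits $M$ into a dominant part and a matrix of rank one. Liu, Han and Wang [6], following Kolotilina [7], brought the sparsity pattern into this method through the $S$-$SDDS$-$B$ matrices. All these results are upper bounds for special matrices. For general matrices, recognizing the $P$-property is co-NP-complete [8], and computing the analogous constant for absolute value equations is NP-hard [9]. The related distance to the nearest matrix that is not a $P$-matrix is studied in [10].

In this paper we ask when sparsity alone, without any dominance, makes $\beta(M)$ computable. Let $M=B+C$, where the graph of $B$ belongs to a class $\mathcal G$ and $\operatorname{rank}C\le k$ for a fixed $k$. Put
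$$L=\max\{1,\|B\|_\infty+\|C\|_\infty\},\qquad \kappa=L\,\beta(M). \tag{1.2}$$
For $C=0$, the condition number $\kappa$ is the ratio of the two constants in (1.1). We assume that $\mathcal G$ is closed under topological minors. This covers planar graphs, graphs of bounded treewidth, graphs of bounded degree and all minor-closed classes. A graph is *subcubic* if all its degrees are at most three, and *almost subcubic* if at most one degree exceeds three.

Consider the task of certifying the $P$-property and computing $\beta(M)$ within a factor $1+\eta$. Our main result, Theorem 3.3, gives the following classification if $\mathrm P\neq\mathrm{NP}$.

- The task can be done in time polynomial in the input length, $\kappa$ and $1/\eta$ if and only if $\mathcal G$ omits some planar subcubic graph.
- For $k\ge1$, it can be done in polynomial time for every fixed $\eta$ and every fixed bound on $\kappa$ if and only if $\mathcal G$ omits some subcubic graph.
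- For $k=0$, the latter is possible if and only if $\mathcal G$ omits some almost subcubic graph.

Thus a correction of rank one is harmless on planar patterns. On patterns of degree three it turns a tractable problem into an NP-hard one, even for bounded $\kappa$. Theorem 3.4 shows that our running times for these two kinds of patterns are nearly optimal under the exponential time hypothesis.

Several ideas come from earlier work. Theorem 3.1 is a version of Varah's bound [11] for overlapping blocks. Localization of the lower norm by cut-off functions, as in Lemma 3.1, is known for band operators and matrices [12, 13]. The algorithms use Baker's shifting method [14] and discretized dynamic programming on tree decompositions, compare [15, 16]. Lemma 3.3 is an analogue of Eppstein's diameter–treewidth theorem [17], and the planar lower bound in Theorem 3.4 follows the strategy of Marx [18]. We know of no earlier approximation scheme for $\beta(M)$ on general sparse $P$-matrices.

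Section 2 collects notation and known facts. Section 3 proves the error bounds, the algorithms and the classification. Section 4 gives two examples, the first of which shows that Theorem 3.1 of [6] is false as stated.

## 2. Preliminaries

Let $\langle n\rangle=\{1,\dots,n\}$, let $e$ be the vector of ones, and let $e_i$ be the $i$th unit vector. For $T\subseteq\langle n\rangle$, we write $\bar T$ for its complement, $M[T]$ for the principal submatrix on $T$, and
$$r_i^T(M)=\sum_{j\in T,\ j\ne i}|m_{ij}|,\qquad M_D=I-D+DM .$$
For a square matrix $A$, put
$$\nu(A)=\min_{\|x\|_\infty=1}\|Ax\|_\infty=\min_{\|y\|_1=1}\|A^Ty\|_1 .$$
Both minima equal $1/\|A^{-1}\|_\infty$ if $A$ is nonsingular, and $0$ otherwise. Define
$$\mu(M)=\min_{d\in[0,1]^n}\nu(M_D).$$

**Lemma 2.1.** *The matrix $M$ is a $P$-matrix if and only if $\mu(M)>0$, and then $\beta(M)=1/\mu(M)$. Moreover, $\mu(M)\le\mu(M[T])$ for $T\ne\emptyset$, and $|\mu(M)-\mu(M')|\le\|M-M'\|_\infty$.*

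*Proof.* The function $\det M_D$ is affine in each $d_i$. It equals $1$ at $d=0$, and its values at the other vertices of the cube are the principal minors of $M$. Hence it has no zero on the cube exactly when $M$ is a $P$-matrix. For the second claim, take $d$ and $x$ equal to zero outside $T$. The third follows from $\|M_D-M'_D\|_\infty\le\|M-M'\|_\infty$. □

**Definition 2.1.** The *pattern* $G(B)$ is the graph on $\langle n\rangle$ in which distinct $i,j$ are adjacent if $b_{ij}\ne0$ or $b_{ji}\ne0$. A graph $H$ is a *topological minor* of $G$ if $G$ contains a subdivision of $H$. It is a *minor* of $G$ if its vertices can be represented by disjoint connected *branch sets* in $G$ such that adjacent vertices have adjacent branch sets.

A subcubic minor is always a topological minor. A *tree decomposition* of $G$ is a tree whose nodes carry sets of vertices, called bags. Every edge must lie in a bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. The *treewidth* is the least possible size of a largest bag, minus one.

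**Definition 2.2.** An *input* of the problem $\mathrm{EB}(\mathcal G,k)$ is a matrix $M=B+C$, given by rational matrices $B,C$ with $G(B)\in\mathcal G$ and $\operatorname{rank}C\le k$. For $\varepsilon\in\{1/2,1/3,\dots\}$, an *$\varepsilon$-estimate* is a rational number $\hat\mu$ with
$$|\hat\mu-\mu(M)|\le\varepsilon L,$$
where $L$ is defined in (1.2). The problem is *approximable* if, for each fixed $\varepsilon$, an $\varepsilon$-estimate can be computed in polynomial time. It is *fully approximable* if this can be done in time polynomial in the input length and $1/\varepsilon$.

If $\hat\mu>\varepsilon L$, then $M$ is a $P$-matrix and
$$\|x-x^*\|_\infty\le\hat\beta\,\|r(x)\|_\infty,\qquad \hat\beta=(\hat\mu-\varepsilon L)^{-1}.$$
Let $0<\eta\le1$. If $\hat\mu\ge3\varepsilon L/\eta$, then $(\hat\mu+\varepsilon L)/(\hat\mu-\varepsilon L)\le1+\eta$, so
$$\beta(M)\le\hat\beta\le(1+\eta)\beta(M). \tag{2.1}$$
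For a $P$-matrix, the condition $\hat\mu\ge3\varepsilon L/\eta$ holds as soon as $\varepsilon\le\eta/(4\kappa)$. Repeated halving of $\varepsilon$ therefore reaches (2.1) with $1/\varepsilon\le8\kappa/\eta$, without prior knowledge of $\kappa$.

Below, "poly" denotes a polynomial in the input length. Implied constants may depend on the fixed $\mathcal G$ and $k$.

**Lemma 2.2.**

(i) [19] *The graphs that exclude a fixed planar graph as a minor have bounded treewidth.*

(ii) [20, 21] *Given a graph with $n$ vertices and treewidth at most $w$, where $w\ge1$, one can find in time $2^{O(w)}\mathrm{poly}$ a rooted binary tree decomposition with bags of size $O(w)$ and $O(\ln 2n)$ levels.*

(iii) ([23], see also [22]) *For every fixed graph $H$ there are a constant $c_H$ and a polynomial-time algorithm with the following property. Given a graph with no $H$ minor and an integer $p\ge2$, it partitions the vertices into $p$ possibly empty sets such that deleting any one set leaves treewidth at most $c_Hp$.*

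Let $\alpha(G)$ be the independence number of $G$, and let $e_G(X)$ be the number of edges inside a vertex set $X$. Deleting one end of each such edge shows that
$$\alpha(G)=\max_X\{|X|-e_G(X)\}. \tag{2.2}$$
A subcubic graph with $m$ vertices has $m/4\le\alpha(G)\le m$. When testing whether $\alpha(G)\ge a$, we may therefore assume $m/4\le a\le m$.

**Lemma 2.3.**

(i) ([24] with the linear-size reductions of [25, 26]) *There are a rational constant $c\in(0,1)$ and a polynomial-time map from 3-CNF formulas with $s$ clauses to pairs $(G,a)$, where $a$ is an integer and $G$ is subcubic with at most $s(\log s)^{O(1)}$ vertices, such that $\alpha(G)\ge a$ if the formula is satisfiable and $\alpha(G)\le(1-c)a$ otherwise.*

(ii) *From a subcubic graph $G$ with $m$ vertices one can compute in polynomial time a planar subcubic graph $G'$ with $O(m^2)$ vertices, together with the integer $\alpha(G')-\alpha(G)$.*

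(iii) [28] *A planar subcubic graph can be drawn in polynomial time without crossings so that its vertices lie on a line and each edge lies entirely above or entirely below that line.*

Part (ii) is standard. First replace each crossing by the constant-size gadget of [27], which raises $\alpha$ by a fixed amount. Then replace each vertex of degree $j\ge4$ by a path with $2j-1$ vertices, attaching its edges in cyclic order to the odd-numbered vertices. This raises $\alpha$ by $j-1$.

We use the exponential time hypothesis (ETH) in the following form [29]: satisfiability of 3-CNF formulas with $s$ clauses cannot be decided in time $2^{o(s)}$.

## 3. Main results

We first bound $\mu(M)$ in terms of principal submatrices. The next two statements hold for every real square matrix.

**Theorem 3.1.** *Let $T_1,\dots,T_p$ be nonempty subsets of $\langle n\rangle$, and let $\omega_l\ge0$ satisfy $\sum_{l:\,i\in T_l}\omega_l=1$ for every $i$. Then*
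$$\mu(M)\ge\min_{i}\sum_{l:\,i\in T_l}\omega_l\Big(\mu(M[T_l])-r_i^{\bar T_l}(M)\Big). \tag{3.1}$$
*In particular, if $Z_1,\dots,Z_p$ is a partition of $\langle n\rangle$ and $p\ge2$, then*
$$0\le\min_{l:\,\bar Z_l\ne\emptyset}\mu(M[\bar Z_l])-\mu(M)\le\frac{\|M\|_\infty}{p-1}. \tag{3.2}$$

*Proof.* Let $A=M_D$, $\|y\|_1=1$ and $z=A^Ty$. We have $\nu(A[T_l])\ge\mu(M[T_l])$, and $|a_{ij}|\le|m_{ij}|$ for $i\ne j$. Hence
$$\sum_{j\in T_l}|z_j|\ge\mu(M[T_l])\sum_{i\in T_l}|y_i|-\sum_{i\notin T_l}|y_i|\,r_i^{T_l}(M).$$
Multiplying by $\omega_l$ and summing gives
$$\|z\|_1\ge\sum_i|y_i|\Big(\sum_{l:\,i\in T_l}\omega_l\,\mu(M[T_l])-\sum_{l:\,i\notin T_l}\omega_l\,r_i^{T_l}(M)\Big).$$
The sets containing $j$ but not $i$ have the same total weight as those containing $i$ but not $j$, since both weights equal one minus the weight of the sets containing both. Therefore
$$\sum_{l:\,i\notin T_l}\omega_l\,r_i^{T_l}(M)=\sum_{l:\,i\in T_l}\omega_l\,r_i^{\bar T_l}(M),$$
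and (3.1) follows.

For the upper bound in (3.2), give weight $1/(p-1)$ to each nonempty $\bar Z_l$ and use $\sum_l r_i^{Z_l}(M)\le\|M\|_\infty$. The lower bound follows from Lemma 2.1. □

**Lemma 3.1.** *Let $R\ge0$ be an integer, and let $T_v$ be the set of vertices at distance at most $R$ from $v$ in $G(M)$. Then*
$$0\le\min_v\mu(M[T_v])-\mu(M)\le\frac{\|M\|_\infty}{R+1}. \tag{3.3}$$

*Proof.* Choose $A=M_D$, $x$ and $v$ with $\|Ax\|_\infty=\mu(M)$ and $\|x\|_\infty=|x_v|=1$. Put
$$\psi_j=\max\Big\{0,\,1-\frac{\operatorname{dist}(v,j)}{R+1}\Big\},\qquad z_j=\psi_jx_j .$$
Then $\|z\|_\infty=1$, $z$ is supported on $T_v$, and
$$|(Az)_i|=\Big|\psi_i(Ax)_i+\sum_{j\ne i}a_{ij}(\psi_j-\psi_i)x_j\Big|\le\mu(M)+\frac{\|M\|_\infty}{R+1}.$$
The right-hand side therefore bounds $\nu(A[T_v])$, and hence $\mu(M[T_v])$. The lower bound follows from Lemma 2.1. □

Next we treat patterns of small treewidth. The degrees may be unbounded.

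**Lemma 3.2.** *Fix $k$. If $G(B)$ has treewidth at most $w$, where $w\ge1$, and $\operatorname{rank}C\le k$, then an $\varepsilon$-estimate can be computed in time $(w/\varepsilon)^{O(w)}\mathrm{poly}$.*

*Proof.* (1) *Discretization.* Let $\varphi(s,t)=\min_{0\le d\le1}|(1-d)s+dt|$. It equals $\min\{|s|,|t|\}$ if $st>0$, and $0$ otherwise. It is $1$-Lipschitz in the maximum norm. Since the $d_i$ can be chosen independently,
$$\mu(M)=\min_{\|x\|_\infty=1}\Phi(x),\qquad \Phi(x)=\max_i\varphi\big(x_i,(Mx)_i\big).$$
Put $J=(k+2)/\varepsilon$ and restrict the coordinates of $x$ to multiples of $1/J$. As $\Phi$ is $L$-Lipschitz, the minimum changes by at most $L/J$.

(2) *The low-rank term.* We may assume $\operatorname{rank}C=k$. If $k>0$, fix $k$ independent columns of $C$. By enumeration, choose $k$ rows whose minor in these columns has the largest modulus. By Cramer's rule, every row of $C$ is a combination of the chosen rows with coefficients $u_{il}\in[-1,1]$. Thus
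$$(Mx)_i=\ell_i(x)+\sum_{l=1}^ku_{il}\,\ell_{n+l}(x),$$
where $\ell_i(x)=(Bx)_i$ for $i\le n$, and $\ell_{n+l}$ is the linear form given by the $l$th chosen row. In each of these $n+k$ forms, the moduli of the coefficients sum to at most $L$.

(3) *Rounding.* Take the decomposition of Lemma 2.2(ii), with $h=O(\ln2n)$ levels. Assign each nonzero term $b_{ij}x_j$ of $\ell_i$ to one node whose bag contains $i$ and $j$. Assign each term of $\ell_{n+l}$ to one node whose bag contains its variable. The forms *alive* at a node $t$ are the $\ell_i$ with $i$ in its bag, together with all $\ell_{n+l}$.

For a form $\ell_j$ alive at $t$, let $\sigma_j^t$ be the sum of the moduli of its coefficients assigned to the subtree rooted at $t$. Define $\hat\ell_j^{\,t}(x)$ recursively. Add its terms assigned to $t$ and its values at those children where it is alive, and round toward zero to a multiple of $\sigma_j^t/(Jh)$. If $\sigma_j^t=0$, the value is $0$. By induction $|\hat\ell_j^{\,t}(x)|\le\sigma_j^t$, so it takes at most $2Jh+1$ values.

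Let $\hat\ell_j$ be the value at the highest node where $\ell_j$ is alive. It accounts for all terms of $\ell_j$, because the nodes where $\ell_j$ is alive form a subtree. On each level the numbers $\sigma_j^t$ sum to at most $L$, so $|\hat\ell_j(x)-\ell_j(x)|\le L/J$. Consequently
$$\hat\Phi(x)=\max_i\varphi\Big(x_i,\ \hat\ell_i(x)+\sum_lu_{il}\hat\ell_{n+l}(x)\Big)$$
differs from $\Phi(x)$ by at most $(k+1)L/J$. Its minimum over the grid vectors of norm one is an $\varepsilon$-estimate.

(4) *Minimization.* Enumerate the at most $(2Jh+1)^k$ candidates $\tau$ for $(\hat\ell_{n+1},\dots,\hat\ell_{n+k})$. A *state* at $t$ records the variables in its bag, the values $\hat\ell_j^{\,t}$ of its alive forms, and whether some variable occurring in its subtree has modulus one.

For each state, consider all grid assignments to the variables of the subtree that produce it. Store the least value, over these assignments, of
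$$\max_i\varphi\Big(x_i,\hat\ell_i(x)+\sum_lu_{il}\tau_l\Big),$$
where $i$ ranges over the indices whose highest node is in the subtree. An empty maximum is $0$, and an impossible state has value $+\infty$.

A subtree shares variables with the rest of the tree only through its top bag. Hence the table at $t$ is obtained by trying all assignments to its bag and all compatible states of its children. At the root, keep the states that have a variable of modulus one and satisfy $\hat\ell_{n+l}=\tau_l$ for all $l$. The least stored value, over all $\tau$, is the minimum of $\hat\Phi$.

The time is $(Jh)^{O(w+k)}\mathrm{poly}$, and all numbers have polynomial length. Finally, $(\ln2n)^b\le2n\,b^b$ for $b\ge1$, which gives the stated bound. □

The following lemma allows (3.2) to be applied inside the balls of Lemma 3.1.

**Lemma 3.3.** *Let $H$ be almost subcubic with $s+1\ge2$ vertices. Suppose that every vertex of $G$ is at distance at most $R$ from a root, where $R\ge1$. If $G$ has a $K_t$ minor with $t>(2Rs+1)^R$, then $H$ is a topological minor of $G$.*

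*Proof.* Let $V_1,\dots,V_t$ be the branch sets, and choose $b_i\in V_i$. In a breadth-first search tree, take the union of the paths from the root to the $b_i$. This tree has depth at most $R$ and more than $(2Rs+1)^R$ vertices. So some vertex $v$ has at least $2Rs+1$ children in it.

For $2Rs+1$ different indices $i$, we thus obtain pairwise disjoint paths $P_i$ from a neighbour of $v$ to $b_i$. Each avoids $v$ and has at most $R$ vertices. Discard one index so that $v$ lies in none of the remaining $V_i$.

Say that distinct indices $i,j$ conflict if $P_i$ meets $V_j$ or $P_j$ meets $V_i$. Each $P_i$ meets at most $R-1$ branch sets other than $V_i$. Hence every subgraph of the conflict graph has average degree at most $2R-2$, and the conflict graph is $(2R-1)$-colourable. In particular, there are $s$ indices without a conflict.

For these indices, the sets $V_i\cup P_i$ together with $\{v\}$ are the branch sets of a $K_{s+1}$ minor. Assign $\{v\}$ to a vertex of largest degree in $H$, and assign the other sets to the remaining vertices. For each edge of $H$, select one edge of $G$ between the corresponding sets. Every set other than $\{v\}$ is incident with at most three selected edges. Joining their ends by a minimal tree inside the set produces a subdivision of $H$. □

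**Theorem 3.2.** *Fix $k$. An $\varepsilon$-estimate can be computed*

(i) *in time $(1/\varepsilon)^{O(1)}\mathrm{poly}$, if $G(B)$ has bounded treewidth and $\operatorname{rank}C\le k$;*

(ii) *in time $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}\mathrm{poly}$, if $G(B)$ excludes a fixed minor and $\operatorname{rank}C\le k$;*

(iii) *in time $2^{2^{O(1/\varepsilon)}}\mathrm{poly}$, if $G(B)$ has bounded degree and $C=0$;*

(iv) *in polynomial time for each fixed $\varepsilon$, if $G(B)$ excludes a fixed almost subcubic graph as a topological minor and $C=0$.*

*Proof.* Part (i) is Lemma 3.2. For the other parts, note that passing to a principal submatrix increases neither $L$ nor the rank of $C$.

For (ii), apply Lemma 2.2(iii) with $p=1+2/\varepsilon$ to obtain $Z_1,\dots,Z_p$. Each $G(B[\bar Z_l])$ has treewidth $O(1/\varepsilon)$. By Lemma 3.2, compute an $(\varepsilon/2)$-estimate for each $M[\bar Z_l]$ with $\bar Z_l\neq\emptyset$. By (3.2), the least of them is an $\varepsilon$-estimate for $M$.

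For (iii) and (iv), take $R=2/\varepsilon$. By (3.3), it suffices to compute an $(\varepsilon/2)$-estimate for each $M[T_v]$. If the degrees are at most $\Delta$, then $|T_v|\le(\Delta+1)^R$, and Lemma 3.2 gives (iii). In case (iv), Lemma 3.3 shows that $G(M[T_v])$ has no $K_t$ minor, where $t$ depends only on $\varepsilon$ and the excluded graph. Thus (ii) applies. □

We now turn to the lower bounds. Consider an acyclic digraph with weighted arcs. Let $N$ be the matrix whose $(j,i)$ entry is the weight of the arc $i\to j$. For vectors $f,g$ and a number $\gamma>0$, put
$$M=I-N-\gamma fg^T,\qquad W=(I-DN)^{-1},\qquad F(d)=g^TWDf. \tag{3.4}$$
Expanding $W$ shows that $F(d)$ is a sum over the directed paths $i_0\to\dots\to i_l$. Each path contributes $f_{i_0}g_{i_l}d_{i_0}\cdots d_{i_l}$ times the product of its arc weights. So $F$ is affine in each $d_i$, and its maximum $F^*$ on the cube is attained at a binary vector. For binary $d$, we call a node $i$ *present* if $d_i=1$.

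**Lemma 3.4.** *The matrix in (3.4) is a $P$-matrix if and only if $\gamma F^*<1$. In that case*
$$\beta(M)\le\max_d\ \|W\|_\infty\Big(1+\frac{\gamma\|g\|_1\|WDf\|_\infty}{1-\gamma F^*}\Big). \tag{3.5}$$

*Proof.* We have $M_D=I-DN-\gamma Dfg^T$ and $\det(I-DN)=1$. Hence $\det M_D=1-\gamma F(d)$. Since $F(0)=0$, the first assertion follows from Lemma 2.1. The second follows from the Sherman–Morrison formula
$$M_D^{-1}=W+\frac{\gamma\,WDf\,g^TW}{1-\gamma F(d)}.\qquad\square$$

**Lemma 3.5.** *Let $G$ be subcubic with $m\ge2$ vertices, and let $a$ be an integer with $m/4\le a\le m$. One can construct in polynomial time an input $M=B+C$ of each of the following types:*

(1) *$\operatorname{rank}C=1$, and $G(B)$ is subcubic, and planar if $G$ is planar;*

(2) *$C=0$, and $G(B)$ is almost subcubic;*

(3) *$C=0$, and $G(B)$ is subcubic.*

*If $\alpha(G)\ge a$, none of them is a $P$-matrix. If $\theta=1-\alpha(G)/a>0$, all are $P$-matrices, with $\kappa=O(1/\theta)$ for types (1) and (2), and $\kappa=O(\theta^{-1}\log m)$ for type (3). The implied constants are absolute.*

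*Proof.* Orient the edges of $G$ arbitrarily. Replace each vertex $u$ by a directed path $P_u$ with three nodes and arc weights $1$. Replace each edge $u\to v$ by a *conflict arc* of weight $-1$ from a node of $P_u$ to a node of $P_v$. Use each node for at most one conflict arc. On every $P_u$, place the tails of conflict arcs before the heads. The digraph is then acyclic, and each directed path uses at most one conflict arc.

Put $\gamma=1/a$ and complete the construction (3.4) in one of three ways.

(1) Let $f$ and $g$ be the indicator vectors of the first and the last nodes of the paths $P_u$. Put $B=I-N$, $C=-\gamma fg^T$ and $h=0$. The pattern of $B$ is a subdivision of $G$, possibly with pendant paths, and is subcubic.

(2) Add a node $z$ with an arc of weight $1$ to every first node. Take $f=e_z$, and let $g$ indicate the last nodes. Put $B=M$ and $h=1$. Only $z$ can have degree greater than three in $G(M)$.

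(3) Put $h=\lceil\log_2m\rceil$. Add a binary tree directed away from its root $z$, with arc weights $1$, whose leaves are the first nodes. Add a binary tree directed toward its root $z'$, with arc weights $1/2$, whose leaves are the last nodes. In both trees all leaves have depth $h$, and nodes with one child are allowed. Take $f=e_z$, $g=2^he_{z'}$ and $B=M$. The term $fg^T$ adds only the edge $zz'$, so $G(M)$ is subcubic.

In all three cases $\gamma\|g\|_1\le8$ and $L\le9$.

The paths contributing to $F$ are one *main path* through each $P_u$, with coefficient $1$, and one path through each conflict arc, with coefficient $-1$. For binary $d$, let $X$ be the set of vertices whose main path is entirely present. If both ends of an edge belong to $X$, the path through its conflict arc is also entirely present. By (2.2),
$$F(d)\le|X|-e_G(X)\le\alpha(G).$$
Equality holds when the absent nodes are exactly those on the paths $P_u$ with $u$ outside a maximum independent set. Thus $F^*=\alpha(G)$.

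It remains to estimate the norms in (3.5). Entrywise, $|W|\le(I-|N|)^{-1}$. The vector $y=(I-|N|)^{-1}e$ satisfies $y_j=1+\sum_i|N_{ji}|y_i$. At the added nodes preceding the paths $P_u$, we have $y_j\le h$. Each node of a path $P_u$ has at most two entering arcs, with weights $\pm1$, and a directed path contains at most six such nodes. Hence $y_j+1\le64(h+1)$ at these nodes. In the tree directed toward $z'$, each level increases the maximum by at most one. Therefore
$$\|W\|_\infty\le65(h+1).$$
The same recursion with $f$ in place of $e$ gives $\|WDf\|_\infty\le64$. In case (1) this follows from $f\le e$. In cases (2) and (3), the value is $1$ before the paths $P_u$, at most doubles at each of their nodes, and does not grow afterwards. Lemma 3.4 completes the proof. □

A different construction is needed to make the whole matrix planar.

**Lemma 3.6.** *Let $G$ be planar and subcubic with $m$ vertices, and let $a\in\{1,\dots,m\}$. One can construct in polynomial time a matrix $M$ of order $n=10m$ with planar subcubic pattern such that, for the input $B=M$, $C=0$, the following holds. If $\alpha(G)\ge a$, then $M$ is not a $P$-matrix. Otherwise it is a $P$-matrix with $\kappa=O(n^4)$.*

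*Proof.* Draw $G$ as in Lemma 2.3(iii), with vertices $1,\dots,m$ from left to right. Let $E^+$ and $E^-$ be the sets of edges above and below the line.

Replace each vertex $u$ by a gadget with nodes $s_u,x_u,y_u,t_u$, an *upper branch* from $x_u$ to $t_u$, and a *lower branch* from $y_u$ to $t_u$. Each branch is a directed path with three inner nodes. Add the arcs $s_u\to x_u$, $s_u\to y_u$, $x_u\to y_u$, and $t_u\to s_{u+1}$ for $u<m$. The arcs $x_u\to y_u$ have weight $-1$, and all others have weight $1$. Let $N_0$ be the resulting matrix.

Define a second matrix $N_1$ as follows. For $uv\in E^+$ with $u<v$, put an arc of weight $-1$ from an upper inner node of gadget $u$ to an upper inner node of gadget $v$. Treat $E^-$ in the same way, using lower inner nodes. At each branch, attach these arcs to distinct nodes in the order given by the drawing. Finally, give the last arc of the upper branch of $u$ the weight $c_u=1-\deg_{E^-}(u)$ in $N_1$. Then $\|N_1\|_\infty\le2$.

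In (3.4), take
$$N=N_0+\delta N_1,\quad \delta=\frac1{32n^2},\quad f=e_{s_1},\quad g=e_{t_m},\quad \frac1\gamma=1+\delta\Big(a-|E^-|-\frac12\Big).$$
The digraph of $N$ is acyclic, $G(M)$ is subcubic, and $L\le4$. The edge $t_ms_1$ can be drawn around the rest of the figure, so $G(M)$ is planar.

Let $d$ be binary. Write $U_u$ and $V_u$ for the products of the $d_i$ over the upper and the lower inner nodes of gadget $u$. The sum over the present paths of $N_0$ from $s_u$ to $t_u$ is
$$d_{s_u}d_{t_u}\big(d_{x_u}U_u+(1-d_{x_u})d_{y_u}V_u\big)\in\{0,1\}. \tag{3.6}$$
Any other two nodes of a gadget are joined by at most one directed path, or by two paths of opposite signs. Path sums between different gadgets are products of sums within gadgets. Hence all entries of $W_0=(I-DN_0)^{-1}$ lie in $[-1,1]$. The entries are affine in each $d_i$, so this holds on the whole cube.

Put $Q=W_0D$. Then $\|QN_1\|_\infty\le2n$, $\|Qf\|_\infty\le1$ and $W=\sum_{j\ge0}(\delta QN_1)^jW_0$. It follows that $\|W\|_\infty\le2n$ and
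$$|F-F_0-\delta F_1|\le8n^2\delta^2=\frac\delta4,\qquad F_0=g^TQf,\quad F_1=g^TQN_1Qf. \tag{3.7}$$
For binary $d$, the number $F_0$ is the product of the numbers (3.6), so there are two cases.

(1) If $F_0=0$, then $F\le2n\delta+\delta/4<1/2$.

(2) If $F_0=1$, put $\xi_u=d_{x_u}$. Call the upper branch of $u$ *selected* if $\xi_u=1$, and the lower branch selected otherwise. All selected branches are present. The entry $(Qf)_i$ equals $1$ at the inner nodes of selected branches, and $0$ at the other inner nodes. The entry $(g^TQ)_j$ equals $1$ at the inner nodes of selected branches and at every $t_u$, and is nonnegative at the other inner nodes. With $X=\{u:\xi_u=1\}$, we obtain
$$F_1\le\sum_uc_u\xi_u-\sum_{uv\in E^+}\xi_u\xi_v-\sum_{uv\in E^-}(1-\xi_u)(1-\xi_v)=|X|-e_G(X)-|E^-| .$$
Every set $X$ can occur, and equality holds when the inner nodes of the unselected branches are absent.

Since $1-\delta|E^-|-\delta/4>1/2$, the maximum of $F$ is attained in case (2). By (2.2) and (3.7),
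$$\big|F^*-1-\delta(\alpha(G)-|E^-|)\big|\le\delta/4 .$$
If $\alpha(G)\ge a$, then $F^*>1/\gamma$, and $M$ is not a $P$-matrix. If $\alpha(G)\le a-1$, then $1-\gamma F^*\ge\gamma\delta/4$, and (3.5) gives $\beta(M)\le2n+512n^4$. □

We can now prove the classification.

**Theorem 3.3.** *There is an absolute constant $K$ with the following property. Let $\mathcal G$ be a nonempty class of graphs closed under topological minors, and fix $k\ge0$.*

(i) *If $\mathcal G$ omits some planar subcubic graph, then $\mathrm{EB}(\mathcal G,k)$ is fully approximable. Otherwise it is NP-hard to distinguish inputs that are not $P$-matrices from $P$-matrices with $\kappa\le Kn^4$.*

(ii) *Let $k\ge1$. If $\mathcal G$ omits some subcubic graph, then $\mathrm{EB}(\mathcal G,k)$ is approximable. Otherwise it is NP-hard to distinguish inputs that are not $P$-matrices from $P$-matrices with $\kappa\le K$.*

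(iii) *Let $k=0$. If $\mathcal G$ omits some almost subcubic graph, then $\mathrm{EB}(\mathcal G,0)$ is approximable. Otherwise the distinction in (ii) is NP-hard.*

*Consequently, if $\mathrm P\ne\mathrm{NP}$, each condition on $\mathcal G$ is necessary and sufficient for the corresponding kind of approximability.*

*Proof.* If $H\notin\mathcal G$, then $H$ is not a topological minor of any member of $\mathcal G$. If $H$ is also subcubic, then it is not a minor of any member. The positive assertion in (i) now follows from Lemma 2.2(i) and Theorem 3.2(i). Those in (ii) and (iii) follow from Theorem 3.2(ii) and (iv), respectively.

By Lemma 2.3(i) and (ii), deciding whether $\alpha(G)\ge a$ is NP-hard for planar subcubic graphs. Lemma 3.6 therefore gives the hardness in (i). For (ii) and (iii), apply types (1) and (2) of Lemma 3.5 to the pairs of Lemma 2.3(i). A satisfiable formula gives a matrix that is not a $P$-matrix. An unsatisfiable formula gives $\theta\ge c$, and hence $\kappa=O(1)$.

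Finally, an $\varepsilon$-estimate with $\varepsilon\le1/(3K')$ distinguishes $\mu(M)=0$ from $\mu(M)\ge L/K'$. Taking $K'=Kn^4$ or $K'=K$ proves the last assertion. □

In the hard cases of (ii) and (iii), no subclass of the $P$-matrices that is recognizable in polynomial time can contain all inputs with $\kappa\le K$, unless $\mathrm P=\mathrm{NP}$. The next theorem shows that the dependence on $\varepsilon$ in Theorem 3.2(ii) and (iii) is nearly optimal.

**Theorem 3.4.** *Assume ETH.*

(i) *There is no $\zeta\in(0,1)$ for which $\varepsilon$-estimates can be computed in time $2^{O((1/\varepsilon)^{1-\zeta})}\mathrm{poly}$ for all inputs with planar subcubic $G(B)$ and $\operatorname{rank}C\le1$.*

(ii) *They cannot be computed in time $2^{2^{o(1/\varepsilon)}}\mathrm{poly}$ for all inputs with subcubic $G(B)$ and $C=0$.*

*Proof.* Given a formula with $s$ clauses, take $(G,a)$ from Lemma 2.3(i), where $G$ has $m\le s(\log s)^{O(1)}$ vertices.

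For (i), pass to the graph $G'$ of Lemma 2.3(ii), and put $a'=a+\alpha(G')-\alpha(G)$. If the formula is satisfiable, then $\alpha(G')\ge a'$. Otherwise $a'-\alpha(G')\ge ca\ge cm/4$, while $a'=O(m^2)$. Type (1) of Lemma 3.5, applied to $(G',a')$, then has $\kappa=O(m)$. Thus an estimate with $1/\varepsilon=O(m)$ decides satisfiability, in time $2^{O(m^{1-\zeta})}\mathrm{poly}=2^{o(s)}$.

For (ii), apply type (3) of Lemma 3.5 to $(G,a)$. An estimate with $1/\varepsilon=\Theta(\log m)$ decides satisfiability, in time $2^{m^{o(1)}}\mathrm{poly}=2^{o(s)}$. Both conclusions contradict ETH. □

**Remark 3.1.** A promise that $M$ is a $P$-matrix does not make estimation easier. Put $M^{(t)}=(1-t)I+tM$ for $0\le t\le1$. This is again an admissible input, with no larger $L$. Since $(M^{(t)})_D=M_{tD}$, the function $\mu(M^{(t)})$ is nonincreasing, and by Lemma 2.1 it is $2L$-Lipschitz. Compute $\varepsilon$-estimates at $t=0,\varepsilon/2,\varepsilon,\dots,1$, stopping as soon as one is at most $2\varepsilon L$. Every matrix examined is a $P$-matrix. If the stopping condition occurs, then $\mu(M)\le3\varepsilon L$, so $0$ is a $3\varepsilon$-estimate. Otherwise we obtain an $\varepsilon$-estimate for $M$.

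## 4. An application

Both examples concern criteria that examine only adjacent pairs of rows. We recall the definition used in [6], where it is attributed to [7]. A matrix $A$ is $S$-$SDDS$ if $|a_{ii}|>r_i^S(A)$ for $i\in S$, $|a_{jj}|>r_j^{\bar S}(A)$ for $j\in\bar S$, and
$$\big(|a_{ii}|-r_i^S(A)\big)\big(|a_{jj}|-r_j^{\bar S}(A)\big)>r_i^{\bar S}(A)\,r_j^S(A) \tag{4.1}$$
whenever $i\in S$ and $j\in\bar S$ are adjacent in $G(A)$. Let $B^+$ be obtained from $A$ by subtracting $\max\{0,\max_{j\ne i}a_{ij}\}$ from every entry of row $i$, for each $i$. Then $A$ is $S$-$SDDS$-$B$ if $B^+$ is $S$-$SDDS$ with positive diagonal.

**Example 1.** For $0\le\tau<1$, let
$$A=\begin{pmatrix}1&-(2-\tau)&0&0\\0&1&-1/2&0\\0&0&1&-2\\-1/2&0&0&1\end{pmatrix},\qquad S=\{1,4\}.$$
Here $B^+=A$, and the conditions on single rows hold. The adjacent pairs $(i,j)\in S\times\bar S$ are $(1,2)$ and $(4,3)$, and for both of them (4.1) reads $1/2>0$. So $A$ is both $S$-$SDDS$ and $S$-$SDDS$-$B$.

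However, $\det A=\tau/2$. For $\tau=0$ the matrix is singular, which contradicts Lemmas 2.1 and 3.1 of [6]. For $\tau>0$ it is a $P$-matrix. The bound in [6, Theorem 3.1] then equals $3\max\{2,2,5-2\tau,5\}=15$, whereas
$$\beta(A)\ge(A^{-1})_{11}=2/\tau .$$
Thus that bound can fail by an arbitrarily large factor, even for $P$-matrices.

**Example 2.** Theorem 3.1 gives a valid criterion based on adjacent pairs. Let $n\ge3$ and, with indices taken modulo $n$, let the nonzero entries of $M$ be
$$m_{ii}=1,\qquad m_{i,i+1}=\tfrac12,\qquad m_{i+1,i}=-\tfrac12 .$$
The comparison matrix has zero row sums, so $M$ is not an $H$-matrix. The matrix $B^+$ is a $Z$-matrix with positive diagonal and negative row sums, so it is not an $H$-matrix either.

Take $T_i=\{i,i+1\}$ and $\omega_i=1/2$. Inverting a $2\times2$ matrix gives
$$\beta(M[T_i])=\max_{d\in[0,1]^2}\frac{1+\max\{d_1,d_2\}/2}{1+d_1d_2/4}=\frac32 .$$
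By (3.1), $\mu(M)\ge2/3-1/2=1/6$. Hence $M$ is a $P$-matrix, and
$$\|x-x^*\|_\infty\le6\,\|r(x)\|_\infty$$
for all $n\ge3$ and all $q,x\in\mathbb R^n$.

## 5. Conclusions

Assuming $\mathrm P\ne\mathrm{NP}$, we have classified the pattern classes closed under topological minors on which the Chen–Xiang constant is approximable or fully approximable, with or without a correction of fixed rank. On the tractable classes, every rational $P$-matrix receives a certified error bound within any prescribed factor $1+\eta$ of $\beta(M)$, in polynomial time when $\kappa/\eta$ is bounded. Beyond bounded treewidth the running times grow rapidly with $\kappa/\eta$, and Theorems 3.3 and 3.4 limit how far this can be improved. The classification does not cover exact computation, or classes that are closed only under subgraphs.
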